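\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{Maximin Area Coverage Against a Single Adversary:\\
A Pr\'ekopa--Leindler Inequality for Any Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the zero-sum game in which $M$ agents with a quadratic performance function cover a bounded convex workspace in $\R^d$, while one adversary carries a Gaussian risk density. We ask whether the adversary can have more than one locally best position when the agents respond optimally, and show that it cannot. The reason is a general inequality: for every $M$ and $d$, the optimal coverage cost (the $M$-point quantization error) satisfies the Pr\'ekopa--Leindler, Borell--Brascamp--Lieb and Brunn--Minkowski inequalities of dimension $d+2$. It follows that, against optimally responding agents, gradient ascent takes the adversary to its unique maximin position from every initial state. It also follows that the disc is the hardest planar convex workspace of a given perimeter, for every $M$. For agents that run Lloyd's algorithm, every equilibrium at which their configuration is a nondegenerate local minimum is exponentially stable at all large gain ratios. Finally, a two-agent example shows that such an equilibrium need not exist.
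\end{abstract}

\section{Introduction}

Teams of mobile sensors are often deployed to watch a region in which some locations matter more than others. The standard model weights the squared distance to the nearest agent by a risk density, and decreases the resulting coverage metric with Lloyd's algorithm~\cite{lloyd,cortes}. The stationary points of the metric are the centroidal Voronoi configurations~\cite{du}, and its minimum is the quantization error of the density~\cite{graf}. The metric is not convex, and its minimizers are rarely known explicitly.

Zheng, Pirani and Spinello~\cite{zps} turned this problem into a maximin game, in which adversaries generate the risk density and ascend the gradient of the coverage metric. Their closed-form analysis treats one agent and one adversary on an interval. There, a calculation with truncated Gaussian moments shows that the Jacobian at the central equilibrium always has positive determinant, so a sufficiently fast agent stabilizes it. This happens even when the adversary sits at a local \emph{minimum} of its payoff. In general games, stability at large gain ratios depends on the sign of a Schur complement of the Hessian~\cite{jin,fiez}, and either sign can occur. The calculation in~\cite{zps} thus suggests a concavity that appears only after the agents have responded.

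For uniform densities, such a concavity is known for the two extreme team sizes. With one agent, the optimal cost is the polar moment of inertia about the centroid, for which Hadwiger~\cite{hadwiger} proved a Brunn--Minkowski inequality. His result has recently been applied to dual quermassintegrals~\cite{lwz} and extended to other moment functionals~\cite{moments,inertia}, all with a single center. In the limit of infinitely many agents, the rescaled cost is a constant times a power of the volume~\cite{graf}, and the classical Brunn--Minkowski inequality applies. We know of no earlier result of this kind for $2\le M<\infty$, where the optimal partition is unknown and may jump as the data vary.

In this work, we ask whether the maximin problem of~\cite{zps} with one adversary is unimodal, and we answer the question by proving the missing inequality. The proof cuts two densities into proportional pieces, in the spirit of Hadwiger and Ohmann~\cite{ho}. The pieces are cells of power diagrams, which have been used to prescribe masses~\cite{aha}, balance workloads~\cite{pavone} and equalize other functionals~\cite{ha}. Here we use two power diagrams with oppositely directed weights, which average to a given Voronoi partition, and we balance the moments of inertia of their cells.

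Our contributions are as follows. All concern the quadratic performance function, and those about the game assume one Gaussian adversary and a bounded convex workspace.
\begin{itemize}
\item We prove the Borell--Brascamp--Lieb inequalities for the optimal coverage cost, for every number of agents and in every dimension (Proposition~\ref{prop:main}). We deduce a Brunn--Minkowski inequality with its equality cases, and show that balls are the hardest convex workspaces of a given mean width (Proposition~\ref{prop:bm}).
\item We show that the payoff the adversary can guarantee is strictly log-concave in its position. Against optimally responding agents, the adversary converges to the unique maximizer, with a bound on the payoff gap that does not depend on $M$ (Propositions~\ref{prop:unique} and~\ref{prop:flow}).
\item We show that an equilibrium of the coupled system is stable at all large gain ratios whenever the agents' Hessian block is positive definite (Proposition~\ref{prop:stable}). We also construct workspaces in which, with two agents, all equilibria are unstable at large gain ratios (Proposition~\ref{prop:example}).
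\end{itemize}

\section{Problem Formulation}

The workspace $\Omega\subset\R^d$ is a convex body, that is, a compact convex set with nonempty interior. The agents are at $P=(p_1,\dots,p_M)$ and the adversary is at $s$. Put
\[
D_P(q)=\min_i|q-p_i|^2,\qquad
\phi(s;q)=(2\pi\sigma^2)^{-d/2}e^{-|q-s|^2/(2\sigma^2)} .
\]
The game of~\cite{zps} with one adversary is
\begin{equation}\label{eq:game}
v(\Omega)=\max_{s\in\Omega}\min_{P\in\Omega^M}\HH(P,s),\qquad
\HH(P,s)=\int_\Omega D_P(q)\,\phi(s;q)\,dq .
\end{equation}
Projecting a point onto $\Omega$ does not increase its distance to any point of $\Omega$. Hence the constraints on $s$ and $P$ can be dropped.

For distinct agents, let $\VV_i\subset\Omega$ be the Voronoi cell of $p_i$, with mass $m_i$ and centroid $c^p_i$ under $\phi(s;\cdot)$. Let $c^s=\HH^{-1}\int_\Omega q\,D_P\,\phi\,dq$. The coupled system of~\cite{zps} is
\begin{equation}\label{eq:loop}
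\dot p_i=k^p(c^p_i-p_i),\qquad \dot s=k^s(c^s-s),
\end{equation}
with positive gains and gain ratio $\gamma=k^p/k^s$. Differentiating under the integral gives
\begin{equation}\label{eq:grad}
\nabla_{p_i}\HH=-2m_i(c^p_i-p_i),\qquad
\sigma^2\nabla_s\log\HH=c^s-s .
\end{equation}
Thus, as in the mean shift algorithm~\cite{cheng}, the adversary follows the gradient of the \emph{logarithm} of its payoff. An \emph{equilibrium} is a rest point of~\eqref{eq:loop} with distinct agents. The agents are then interior to $\Omega$, and $\HH$ is $C^2$ nearby (Appendix~\ref{app:smooth}). We write $\HH_{pp},\HH_{ps},\HH_{sp},\HH_{ss}$ for the blocks of its Hessian.

By a \emph{density} we mean a bounded nonnegative Borel function on $\R^d$ with bounded support, not necessarily normalized. Its \emph{optimal coverage cost} is
\begin{equation}\label{eq:Q}
Q_M(f)=\min_{P}\int D_P(q)\,f(q)\,dq .
\end{equation}
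The minimum is attained, and it is positive exactly when $\int f>0$. For a set $A$ we write $Q_M(A)=Q_M(\one_A)$. The payoff that the adversary can guarantee at $s$ is
\begin{equation}\label{eq:V}
V(s)=\min_P\HH(P,s)=Q_M\bigl(\phi(s;\cdot)\one_\Omega\bigr).
\end{equation}
Our question is whether $V$ can have several local maxima. It cannot be settled by log-concavity of the individual functions $\HH(P,\cdot)$, because these can have strict local minima~\cite[Remark~2]{zps}.

\section{Concavity of the Optimal Coverage Cost}

Fix $\lambda\in(0,1)$. For $a,b>0$ let $\MM_\alpha(a,b)=((1-\lambda)a^\alpha+\lambda b^\alpha)^{1/\alpha}$, with the limiting cases $\MM_0=a^{1-\lambda}b^\lambda$, $\MM_\infty=\max$ and $\MM_{-\infty}=\min$. Set $\MM_\alpha(a,b)=0$ if $ab=0$. These means are nondecreasing in each argument and homogeneous of degree one. A triple $(f_0,f_1,h)$ of densities is \emph{$\alpha$-admissible} if
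\begin{equation}\label{eq:adm}
h\bigl((1-\lambda)x+\lambda y\bigr)\ge\MM_\alpha\bigl(f_0(x),f_1(y)\bigr)
\quad\text{for all }x,y .
\end{equation}
The Borell--Brascamp--Lieb inequality~\cite[Theorem~10.1]{gardner} states that an $\alpha$-admissible triple on $\R^n$, with $-1/n\le\alpha\le\infty$, satisfies
\begin{equation}\label{eq:bbl}
\int h\ge\MM_{\alpha/(1+n\alpha)}\Bigl(\int f_0,\int f_1\Bigr).
\end{equation}
The case $\alpha=0$ is the Pr\'ekopa--Leindler inequality. Throughout this section,
\begin{equation}\label{eq:kappa}
-\frac1{d+2}\le\alpha\le\infty,\qquad \kappa=\frac{\alpha}{1+(d+2)\alpha},
\end{equation}
with $\kappa=-\infty$ and $\kappa=1/(d+2)$ at the two endpoints.

\subsection{One Agent}

For indicator functions of convex bodies, the following lemma is Hadwiger's inequality~\cite{hadwiger}. The proof is his argument, of which an account is given in~\cite[Section~5]{lwz}, with functions in place of sets.

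\begin{lemma}\label{lem:one}
Every $\alpha$-admissible triple of densities on $\R^d$ satisfies
$Q_1(h)\ge\MM_\kappa(Q_1(f_0),Q_1(f_1))$.
\end{lemma}

\begin{proof}
We may assume that $f_0$ and $f_1$ have positive integrals. Let $c_j$ be the centroid of $f_j$ and let $T_j=\int(q-c_j)(q-c_j)^\top f_j\,dq$, so that $\operatorname{tr}T_j=Q_1(f_j)>0$.

Fix $p\in\R^d$ and a unit vector $u$. For $\tau\in\R$ define
\[
\ell(q)=u\cdot(q-p),\qquad \ell_0=\ell+\lambda\tau,\qquad \ell_1=\ell-(1-\lambda)\tau .
\]
Then $\ell((1-\lambda)x+\lambda y)=(1-\lambda)\ell_0(x)+\lambda\ell_1(y)$. As $\tau$ runs through $\R$, the ratio $\int(\ell_j)_+^2f_j\big/\int\ell_j^2f_j$ passes continuously from $0$ to $1$ for $j=0$, and from $1$ to $0$ for $j=1$. Choose $\tau$ so that the two ratios have a common value $\vartheta$.

On $\R^d\times\R^2$ consider the three functions
\[
f_0(q)\one_{\{|z|\le\ell_0(q)\}},\qquad
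f_1(q)\one_{\{|z|\le\ell_1(q)\}},\qquad
h(q)\one_{\{|z|\le\ell(q)\}} .
\]
By the triangle inequality they form an $\alpha$-admissible triple. Applying~\eqref{eq:bbl} with $n=d+2$ and dividing by $\pi$ gives
\[
\int\ell_+^2h\ge\vartheta\,\MM_\kappa\Bigl(\int\ell_0^2f_0,\int\ell_1^2f_1\Bigr).
\]
The negative parts satisfy the same bound with $1-\vartheta$ in place of $\vartheta$. Since $\int\ell_j^2f_j\ge u^\top T_ju$, adding the two bounds yields
\begin{equation}\label{eq:dir}
\int\bigl(u\cdot(q-p)\bigr)^2h\,dq\ge\MM_\kappa(u^\top T_0u,\;u^\top T_1u).
\end{equation}

The matrix $T_0/\operatorname{tr}T_0-T_1/\operatorname{tr}T_1$ has trace zero, so its quadratic form vanishes at some unit vector. By induction on the orthogonal complement, it vanishes on an orthonormal basis $u_1,\dots,u_d$. Thus $u_k^\top T_ju_k=\rho_kQ_1(f_j)$ for $j=0,1$, where $\sum_k\rho_k=1$. Summing~\eqref{eq:dir} over this basis and minimizing over $p$ proves the lemma.
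\end{proof}

\subsection{Any Number of Agents}

For distinct $p_1,\dots,p_M$ and weights $w\in\R^M$, the power cells are
\[
C_i(w)=\{q\in\R^d:\ |q-p_i|^2-w_i\le|q-p_j|^2-w_j\ \text{ for all }j\}.
\]
They cover $\R^d$ and overlap in null sets, and $w=0$ gives the Voronoi cells. The defining inequalities are affine in $(q,w)$, so
\begin{equation}\label{eq:cells}
(1-\lambda)C_i(w)+\lambda C_i(w')\subset C_i\bigl((1-\lambda)w+\lambda w'\bigr).
\end{equation}
We can now prove the main inequality. It requires no convexity of the densities or their supports.

\begin{proposition}\label{prop:main}
Let $d,M\ge1$ and let $\alpha,\kappa$ satisfy~\eqref{eq:kappa}. Every $\alpha$-admissible triple of densities on $\R^d$ satisfies
\begin{equation}\label{eq:main}
Q_M(h)\ge\MM_\kappa\bigl(Q_M(f_0),Q_M(f_1)\bigr).
\end{equation}
In particular, if $h((1-\lambda)x+\lambda y)\ge f_0(x)^{1-\lambda}f_1(y)^\lambda$ for all $x,y$, then
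\[
Q_M(h)\ge Q_M(f_0)^{1-\lambda}\,Q_M(f_1)^\lambda .
\]
\end{proposition}

\begin{proof}
Assume that $f_0$ and $f_1$ have positive integrals. Let $P$ be optimal for $h$. Moving a duplicated agent does not increase the cost, so we may take the agents distinct. Using the power cells of $P$, define
\[
a_i(w)=Q_1\bigl(f_0\one_{C_i(\lambda w)}\bigr),\qquad
b_i(w)=Q_1\bigl(f_1\one_{C_i(-(1-\lambda)w)}\bigr),
\]
and put $a=\sum_ia_i$ and $b=\sum_ib_i$. These functions of $w$ are continuous. Indeed, the restricted densities vary continuously in $L^1$, and $Q_1$ is Lipschitz in the $L^1$ norm on densities supported in a fixed ball. Serving each piece with its own agent shows that
\begin{equation}\label{eq:ab}
a(w)\ge Q_M(f_0)>0,\qquad b(w)\ge Q_M(f_1)>0 .
\end{equation}

We claim that some $w$ satisfies
\begin{equation}\label{eq:balance}
a_i(w)/a(w)=b_i(w)/b(w)\quad\text{for all }i .
\end{equation}
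Choose $L$ such that $(1-\lambda)L>|q-p_j|^2-|q-p_i|^2$ for all $i,j$ and all $q$ in the support of $f_1$. If $w_i-w_j=L$, then $C_i(-(1-\lambda)w)$ misses this support, so $b_i(w)=0$. Let $\Pi$ be the projection of $\R$ onto $[0,L]$. By Brouwer's theorem, the map
\[
w\longmapsto\Bigl(\Pi\bigl(w_i+b_i/b-a_i/a\bigr)\Bigr)_{i=1}^M
\]
has a fixed point in $[0,L]^M$. Suppose that~\eqref{eq:balance} fails there. The differences $b_i/b-a_i/a$ sum to zero, so one of them, with index $i$, is positive and another, with index $j$, is negative. The fixed point equations force $w_i=L$ and $w_j=0$. Then $b_i=0$, which contradicts $b_i/b>a_i/a$. This proves the claim.

Fix this $w$. By~\eqref{eq:cells},
\[
(1-\lambda)C_i(\lambda w)+\lambda C_i(-(1-\lambda)w)\subset C_i(0).
\]
Hence the restrictions of $f_0$, $f_1$ and $h$ to these three cells form an $\alpha$-admissible triple. Lemma~\ref{lem:one} gives
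\begin{equation}\label{eq:chain}
Q_M(h)=\sum_i\int_{C_i(0)}|q-p_i|^2h\,dq\ \ge\ \sum_i\MM_\kappa(a_i,b_i)=\MM_\kappa(a,b),
\end{equation}
where the last equality uses~\eqref{eq:balance} and homogeneity. Now~\eqref{eq:main} follows from~\eqref{eq:ab}.
\end{proof}

\begin{remark}
Zador's theorem~\cite[Theorem~6.2]{graf} states that $M^{2/d}Q_M(f)$ tends to a positive constant, depending only on $d$, times $(\int f^{d/(d+2)})^{(d+2)/d}$. As $M\to\infty$, \eqref{eq:main} therefore becomes~\eqref{eq:bbl} in dimension $d$, applied to these powers of the densities. Proposition~\ref{prop:main} thus connects Hadwiger's inequality with the classical one.
\end{remark}

\subsection{Dependence on the Workspace}

Recall that mean width is additive under Minkowski addition, and that in the plane it equals the perimeter divided by $\pi$.

\begin{proposition}\label{prop:bm}
Let $\Omega_0,\Omega_1\subset\R^d$ be convex bodies and let $\Omega_\lambda=(1-\lambda)\Omega_0+\lambda\Omega_1$. For every $M\ge1$ and $\sigma>0$,
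\begin{align}
Q_M(\Omega_\lambda)^{\frac1{d+2}}&\ge(1-\lambda)Q_M(\Omega_0)^{\frac1{d+2}}+\lambda Q_M(\Omega_1)^{\frac1{d+2}},\label{eq:bm}\\
v(\Omega_\lambda)&\ge v(\Omega_0)^{1-\lambda}v(\Omega_1)^\lambda .\label{eq:bmv}
\end{align}
Equality holds in~\eqref{eq:bm} if and only if $\Omega_0$ and $\Omega_1$ are homothetic. Among convex bodies of a given mean width, balls maximize both $Q_M$ and $v$, and they are the only maximizers of $Q_M$.
\end{proposition}

\begin{proof}
For~\eqref{eq:bm}, apply Proposition~\ref{prop:main} with $\alpha=\infty$ to the indicator functions. For~\eqref{eq:bmv}, let $s_j$ attain $v(\Omega_j)$ for $j=0,1$, and put $s_\lambda=(1-\lambda)s_0+\lambda s_1$. Since $\phi$ is jointly log-concave in $(s,q)$, the densities $\phi(s_j;\cdot)\one_{\Omega_j}$, $j=0,1,\lambda$, form a $0$-admissible triple, and Proposition~\ref{prop:main} applies again.

Homothetic bodies give equality in~\eqref{eq:bm}, because $Q_M$ is translation invariant and homogeneous of degree $d+2$. Conversely, assume equality. In the preceding proof take the agents in $\Omega_\lambda$, so that each $\VV_i=\Omega_\lambda\cap C_i(0)$ has positive volume. Put $A_i=\Omega_0\cap C_i(\lambda w)$ and $B_i=\Omega_1\cap C_i(-(1-\lambda)w)$. Equality holds term by term in~\eqref{eq:chain}. Thus $a_i,b_i>0$, and both inequalities in
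\[
Q_1(\VV_i)\ge Q_1\bigl((1-\lambda)A_i+\lambda B_i\bigr)\ge\MM_{1/(d+2)}(a_i,b_i)
\]
are equalities. The first gives $\VV_i=(1-\lambda)A_i+\lambda B_i$. The second makes $A_i$ and $B_i$ homothetic, since only homothetic convex bodies give equality in Hadwiger's inequality~\cite[Theorem~5.1]{lwz}. By~\eqref{eq:balance}, the ratio $r=(b_i/a_i)^{1/(d+2)}$ does not depend on $i$. Summing volumes gives
\[
|\Omega_1|=r^d|\Omega_0|,\qquad |\Omega_\lambda|=(1-\lambda+\lambda r)^d|\Omega_0| .
\]
This is equality in the classical Brunn--Minkowski inequality, so $\Omega_0$ and $\Omega_1$ are homothetic.

Finally, some sequence of Minkowski averages of rotated copies of $\Omega$ converges to a ball $B$ of the same mean width~\cite[Section~3.3]{schneider}. By~\eqref{eq:bm} and~\eqref{eq:bmv}, neither $Q_M$ nor $v$ decreases under such averaging. Both are monotone under inclusion, so their values at $\Omega$ are at most their values at any larger ball concentric with $B$. Letting this ball shrink to $B$ proves that $B$ is a maximizer. Suppose that $\Omega$ also maximizes $Q_M$, and place its centroid at the origin. For every rotation $R$, the body $(\Omega+R\Omega)/2$ has the same mean width, so it gives equality in~\eqref{eq:bm}. Hence $R\Omega=\Omega$, and $\Omega$ is a ball.
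\end{proof}

\section{Maximin Position and Stability Analysis}

We now return to the game. We first let the agents respond optimally, and then consider the coupled system~\eqref{eq:loop}. Throughout this section, $d$, $M$, $\sigma$ and the convex body $\Omega$ are arbitrary.

\subsection{Uniqueness and Global Convergence}

\begin{proposition}\label{prop:unique}
The function $\log V$ is strictly concave on $\R^d$. In particular, $V$ has exactly one local maximizer $s^*$, which is the unique maximin position in~\eqref{eq:game}.
\end{proposition}

\begin{proof}
Let $s_0\ne s_1$ and $s_\lambda=(1-\lambda)s_0+\lambda s_1$. For $x,y\in\Omega$,
\[
\phi\bigl(s_\lambda;(1-\lambda)x+\lambda y\bigr)
=\phi(s_0;x)^{1-\lambda}\phi(s_1;y)^\lambda\,
e^{\lambda(1-\lambda)|x+s_1-s_0-y|^2/(2\sigma^2)} .
\]
The distance in the exponent is at least $\delta(x)=\operatorname{dist}(x+s_1-s_0,\Omega)$. Therefore
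\[
f_0=\phi(s_0;\cdot)\,e^{\lambda\delta^2/(2\sigma^2)}\one_\Omega,\qquad
f_1=\phi(s_1;\cdot)\one_\Omega,\qquad
h=\phi(s_\lambda;\cdot)\one_\Omega
\]
form a $0$-admissible triple. Since $\Omega$ is a convex body, $\delta>0$ on a subset of $\Omega$ of positive volume. If $P$ is optimal for $f_0$, then $Q_M(f_0)>\HH(P,s_0)\ge V(s_0)$. Proposition~\ref{prop:main} now gives $V(s_\lambda)>V(s_0)^{1-\lambda}V(s_1)^\lambda$. A global maximizer exists in the compact set $\Omega$, and strict concavity excludes any other local maximizer.
\end{proof}

\begin{remark}
Every symmetry of $\Omega$ fixes $s^*$. In the square workspace simulated in~\cite{zps}, the maximin position is therefore exactly the center, for every $M$ and $\sigma$, whether or not an optimal configuration of the agents is symmetric. Any global Nash equilibrium must have $s=s^*$.
\end{remark}

Suppose now that the agents always occupy an optimal configuration. There may be several, so we interpret the adversary's control law as the inclusion
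\begin{equation}\label{eq:incl}
\dot s\in k^s\operatorname{conv}\{c^s(P,s)-s:\ P\in\Omega^M,\ \HH(P,s)=V(s)\}.
\end{equation}

\begin{proposition}\label{prop:flow}
From every initial position, \eqref{eq:incl} has a unique locally absolutely continuous solution on $[0,\infty)$. It converges to $s^*$, and
\[
0\le\log\frac{V(s^*)}{V(s(t))}\le\frac{|s(0)-s^*|^2}{2k^s\sigma^2t}\qquad(t>0).
\]
\end{proposition}

\begin{proof}
The function $U=-\log V=\max_{P\in\Omega^M}(-\log\HH(P,\cdot))$ is convex. By Danskin's theorem and~\eqref{eq:grad}, the right side of~\eqref{eq:incl} equals $-k^s\sigma^2\partial U(s)$. The subgradient flow of a finite convex function has a unique global solution, along which the function is nonincreasing~\cite[Chapter~III]{brezis}. By convexity, for almost every $t$,
\[
\frac{d}{dt}\,\frac12|s-s^*|^2\le-k^s\sigma^2\bigl(U(s)-U(s^*)\bigr).
\]
Integrating and using the monotonicity of $U(s(t))$ gives the bound. The trajectory is bounded and its limit points minimize $U$, so it converges to $s^*$.
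\end{proof}

\subsection{Equilibria of the Coupled System}

Lloyd's algorithm may stop at a configuration that is not globally optimal, so we need a local version of Proposition~\ref{prop:main}. In this version the balancing weights solve a linear system. Its matrix is a graph Laplacian, as it is for the cell masses in semi-discrete optimal transport~\cite{kmt}.

\begin{lemma}\label{lem:local}
Let $F(q,\xi)$ be positive, smooth and jointly log-concave for $q\in\R^d$ and $\xi$ in an open interval containing $0$. Let $P$ be a centroidal Voronoi configuration of distinct agents for $F(\cdot,0)\one_\Omega$. Put $g(\xi)=\int_\Omega D_PF(\cdot,\xi)$ and $\varrho=g'(0)/g(0)$. Then there is a continuous curve $P(\xi)$ with $P(0)=P$ such that, for small $|\xi|$,
\[
\int_\Omega D_{P(\xi)}(q)\,F(q,\xi)\,dq\le g(0)\,e^{\varrho\xi}.
\]
\end{lemma}

\begin{proof}
Let $a_i(w,\xi)=Q_1(F(\cdot,\xi)\one_{\Omega\cap C_i(w)})$. With integrals taken over $\Omega\cap C_i(w)$,
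\[
a_i=\int|q-p_i|^2F-\frac{\left|\int(q-p_i)F\right|^2}{\int F}.
\]
By Appendix~\ref{app:smooth}, $a_i$ is $C^1$ near $(0,0)$. The second term has zero derivative there, because $p_i$ is the centroid of $\VV_i$. Hence, at $(0,0)$ and for $j\ne i$,
\[
\frac{\partial a_i}{\partial w_j}
=-\frac1{2|p_i-p_j|}\int_{\VV_i\cap\VV_j}|q-p_i|^2F(q,0)\,dS .
\]
This is symmetric in $i,j$, since $|q-p_i|=|q-p_j|$ on the common face. The rows of $\partial a/\partial w$ sum to zero, since adding a constant to all weights leaves the cells unchanged. Thus $\partial a/\partial w$ is a Laplacian with positive edge weights on the graph joining cells that share a $(d-1)$-dimensional face. That graph is connected because $\Omega$ is convex. The range of $\partial a/\partial w$ therefore consists of all vectors with zero sum.

At $(0,0)$ we have $\sum_i(\varrho a_i-\partial_\xi a_i)=\varrho g(0)-g'(0)=0$. Hence some $\bar w\in\R^M$ satisfies
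\[
\frac{d}{d\xi}\Big|_{\xi=0}\log a_i(\xi\bar w,\xi)=\varrho\quad\text{for every }i .
\]
By~\eqref{eq:cells} and Lemma~\ref{lem:one} with $\alpha=0$, each $a_i(\xi\bar w,\xi)$ is log-concave in $\xi$. It is therefore at most $a_i(0,0)e^{\varrho\xi}$. Take $p_i(\xi)$ to be the centroid of $\Omega\cap C_i(\xi\bar w)$ under $F(\cdot,\xi)$, and sum over $i$.
\end{proof}

\begin{proposition}\label{prop:stable}
Let $(P,s)$ be an equilibrium of~\eqref{eq:loop}.
\begin{enumerate}
\item[(i)] If $\HH_{pp}\succ0$, then
\begin{equation}\label{eq:schur}
\mathcal S:=\HH_{ss}-\HH_{sp}\HH_{pp}^{-1}\HH_{ps}\prec0 .
\end{equation}
The Jacobian $J$ of~\eqref{eq:loop} satisfies $\det(-J)>0$ for all gains, and the equilibrium is locally exponentially stable for all sufficiently large $\gamma$.
\item[(ii)] If $\HH_{pp}$ has a negative eigenvalue, the equilibrium is unstable for all sufficiently large $\gamma$.
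\end{enumerate}
\end{proposition}

\begin{proof}
Assume $\HH_{pp}\succ0$. Fix a unit vector $e$ and a test function $\psi\in C_c^\infty(\R^d)$, and define
\[
F(q;\xi,\eta)=\phi(s+\xi e;q)\exp\bigl(\eta\,\psi(q-\xi e)-K\eta^2\bigr).
\]
With $y=q-\xi e$, the function $-\log F$ equals $|y-s|^2/(2\sigma^2)-\eta\psi(y)+K\eta^2$ up to a constant. For $K\ge\sigma^2\sup|\nabla\psi|^2$ and small $|\eta|$, this is convex in $(y,\eta)$. Hence $F$ is jointly log-concave there.

Let $\Lambda(\xi,\eta)$ be the logarithm of the minimum of $\int_\Omega D_{P'}F$ over $P'$ in a small closed ball around $P$. Near $(\xi,\eta)=0$, the implicit function theorem shows that the minimizer is $C^1$, and the envelope formula shows that $\Lambda$ is $C^2$. By Lemma~\ref{lem:local}, on each line through the origin $\Lambda$ lies locally below its tangent at the origin. Therefore $\nabla^2\Lambda(0)\preceq0$. Since $\nabla_s\HH=0$, we have $\Lambda_{\xi\xi}(0)=e^\top\mathcal Se/\HH$. This proves $\mathcal S\preceq0$.

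Suppose that $e^\top\mathcal Se=0$. Semidefiniteness then forces $\Lambda_{\xi\eta}(0)=0$, whatever the choice of $\psi$. Let $P_\xi$ be the local minimizer for $\eta=0$, and put
\[
\nu_\xi(q)=\frac{D_{P_\xi}(q)\,\phi(s+\xi e;q)}{\HH(P_\xi,s+\xi e)} .
\]
This function does not depend on $\psi$, and it is Lipschitz in $(\xi,q)$ for small $|\xi|$ and $q\in\Omega$. The envelope formula gives $\Lambda_\eta(\xi,0)=\int_\Omega\psi(q-\xi e)\nu_\xi(q)\,dq$. Its derivative at $\xi=0$ vanishes, so
\[
\Bigl|\int_\Omega(\partial_e\psi)\,\nu_0\,dq\Bigr|
=\lim_{\xi\to0}\Bigl|\int_\Omega\psi\,\frac{\nu_\xi-\nu_0}{\xi}\,dq\Bigr|
\le C\int_\Omega|\psi|\,dq .
\]
Integrating by parts, with $n$ the outer normal, gives
\[
\Bigl|\int_{\partial\Omega}\psi\,\nu_0\,(e\cdot n)\,dS\Bigr|\le C'\int_\Omega|\psi|\,dq ,
\]
where $C'$ does not depend on $\psi$. Multiply $\psi$ by cutoff functions that equal $1$ on $\partial\Omega$ and whose supports shrink to $\partial\Omega$. The left side is unchanged and the right side tends to zero. Hence $\nu_0\,(e\cdot n)=0$ almost everywhere on $\partial\Omega$. But $\nu_0>0$ on $\partial\Omega$, because the agents are interior, and $\int_{\partial\Omega}(e\cdot q)(e\cdot n)\,dS=|\Omega|>0$. This contradiction proves~\eqref{eq:schur}.

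The rest is the usual argument for separated time scales~\cite{jin,fiez}. Let $W=\operatorname{diag}(2m_iI_d)$ and $\chi=\sigma^2/\HH$. By~\eqref{eq:grad}, at any equilibrium,
\[
\frac{J}{k^s}=
\begin{bmatrix}
-\gamma W^{-1}\HH_{pp}&-\gamma W^{-1}\HH_{ps}\\
\chi\HH_{sp}&\chi\HH_{ss}
\end{bmatrix}.
\]
As $\gamma\to\infty$, the eigenvalues of $J/(k^s\gamma)$ tend to those of $-W^{-1}\HH_{pp}$ together with $d$ zeros. The eigenvalues of $W^{-1}\HH_{pp}$ are real and have the same signs as those of $\HH_{pp}$. This proves~(ii), and in case~(i) it places $dM$ eigenvalues in the open left half-plane. In case~(i) we also have
\begin{gather*}
\det(-J/k^s)=\det(\gamma W^{-1}\HH_{pp})\det(-\chi\mathcal S)>0,\\
\gamma^{-dM}\det(zI-J/k^s)\longrightarrow\det(W^{-1}\HH_{pp})\det(zI-\chi\mathcal S),
\end{gather*}
locally uniformly in $z\in\mathbb C$. The other $d$ eigenvalues of $J/k^s$ thus tend to those of $\chi\mathcal S$, which are negative.
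\end{proof}

\begin{remark}
For $M=d=1$, \eqref{eq:schur} is the inequality $1+2\mu_2/\mu_0-\mu_4/\mu_2>0$ between truncated Gaussian moments, verified in the proof of~\cite[Proposition~4]{zps}. In general, $\det(-J)>0$ shows that an equilibrium with $\HH_{pp}\succ0$ can lose stability as $\gamma$ varies only through a pair of nonzero imaginary eigenvalues. The gain ratio needed for stability depends on the equilibrium, and we do not estimate it.
\end{remark}

\section{Counterexamples}

This section shows that the optimal response in Proposition~\ref{prop:flow} cannot in general be replaced by a fast Lloyd controller. It also shows why we assume one adversary and a quadratic performance function.

\subsection{Instability at All Large Gain Ratios}

\begin{proposition}\label{prop:example}
Let $d=M=2$. For every sufficiently large $\sigma$ there are smooth convex workspaces, arbitrarily close to the unit disc, in which $\HH_{pp}$ has a negative eigenvalue at every equilibrium. In these workspaces the game has no local Nash equilibrium, and all equilibria of~\eqref{eq:loop} are unstable for all sufficiently large $\gamma$.
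\end{proposition}

\begin{proof}
In polar coordinates, let $\Omega=\{r\le1+\varepsilon\cos3\varphi+\zeta\cos6\varphi\}$, which is convex for small $\varepsilon,\zeta$. Put $\beta=\sigma^{-2}$ and rescale the risk density to $e^{-\beta|q-s|^2/2}$. This does not change~\eqref{eq:loop}, and it allows $\beta=0$.

Let $u_\theta=(\cos\theta,\sin\theta)$. The line $\{q\cdot u_\theta=\tau\}$ cuts $\Omega$ into two pieces with weighted centroids $p_\pm$. Let $E(\theta,\tau,s)$ be the sum of the costs $Q_1$ of the two weighted pieces. Let $c(\theta,\tau,s)$ be the centroid of the density that equals $|q-p_\pm|^2e^{-\beta|q-s|^2/2}$ on the respective piece. Near $\tau=0$ these functions are smooth in all variables and parameters, and $E_s=\beta E\,(c-s)$. At an equilibrium, the bisector of the two agents satisfies $E_\theta=E_\tau=0$ and $c=s$.

\emph{Step 1: location of the equilibria.} Take first $\beta=\varepsilon=\zeta=0$, and put $\Delta(\tau)=u_\theta\cdot(p_++p_-)/2-\tau$. For a random variable $X$ with a log-concave density, both $\mathbb E[X-\tau\mid X>\tau]$ and $\mathbb E[X-\tau\mid X<\tau]$ are nonincreasing in $\tau$~\cite{bagnoli}. Applied to the density proportional to $\sqrt{1-x^2}$, this shows that $\Delta$ is nonincreasing. The centroid of a half-disc lies at distance $r_0=4/(3\pi)$ from the center, and
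\[
\Delta(0)=0,\qquad \Delta'(0)=4r_0/\pi-1<0,\qquad \Delta(\tau)\to\mp\tfrac12\ \text{ as }\tau\to\pm1 .
\]
A bisector has $\Delta=0$, which forces $\tau=0$ and then $c=0$. By compactness, all equilibria have $(\tau,s)$ close to $0$ when $\beta,\varepsilon,\zeta$ are small.

For $\beta=\varepsilon=\zeta=0$ we have $E_{\tau\tau}=-8r_0\Delta'(0)>0$ at $\tau=0$, and neither $E$ nor $c$ depends on $s$. By the implicit function theorem, for small parameters the equations $E_\tau=0$, $c=s$ have a unique small solution $(\tau(\theta),s(\theta))$. It is smooth in $\theta$ and in the parameters, and by symmetry it vanishes when $\varepsilon=\zeta=0$. Every equilibrium lies on this closed curve.

\emph{Step 2: a second derivative.} Put $z(\theta)=(\theta,\tau(\theta))$ and $G(\theta)=E(z(\theta),s(\theta))$. Differentiating $E_s=0$ along the curve gives $E_{sz}z'+E_{ss}s'=0$. Hence
\begin{equation}\label{eq:second}
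z'^\top E_{zz}\,z'=G''+s'^\top E_{ss}\,s' .
\end{equation}
On the curve, $E_{ss}=\beta E\,(\partial_sc-I)\preceq-\tfrac12\beta E\,I$ for small $\beta$, since $\partial_sc=O(\beta)$. Let $s_1(\theta)=\partial_\varepsilon s(\theta)|_{\varepsilon=\zeta=0}$. Appendix~\ref{app:disc} shows that $s_1'$ vanishes nowhere when $\beta=0$. By continuity the same holds for all small $\beta$. Fix such a $\beta>0$. If $\zeta=O(\varepsilon^2)$, the last term of~\eqref{eq:second} is then at most $-c_0\varepsilon^2$ for small $\varepsilon$, with $c_0>0$ independent of $\theta$ and $\varepsilon$.

\emph{Step 3: choice of $\zeta$.} After a rotation by $-\theta$, the line has normal $u_0$ and the boundary is $r=1+\operatorname{Re}(Ae^{3i\varphi}+Be^{6i\varphi})$, where $A=\varepsilon e^{3i\theta}$ and $B=\zeta e^{6i\theta}$. Step~1 applies to all small $A,B\in\mathbb C$, so $G=\Gamma(A,B)$ for a smooth function $\Gamma$. The reflections $q\mapsto-q$ and $\varphi\mapsto-\varphi$ give $\Gamma(-A,B)=\Gamma(A,B)=\Gamma(\bar A,\bar B)$. For $\zeta=b\varepsilon^2$ with $b$ fixed, Taylor's formula therefore yields
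\[
G(\theta)=\Gamma_0+\varepsilon^2\bigl(\Gamma_1+(\Gamma_2+b\,\Gamma_3)\cos6\theta\bigr)+O(\varepsilon^3)
\]
in the $C^2$ norm in $\theta$, with constants $\Gamma_k$ that depend only on $\beta$. The constant $\Gamma_3$ is the derivative of $\Gamma$ with respect to $\operatorname{Re}B$ at $0$. The cost is stationary in $\tau$, $s$ and $p_\pm$, so only the motion of the boundary contributes. If $\pm r_\beta u_0$ are the weighted centroids of the half-discs, then
\[
\Gamma_3=e^{-\beta/2}\int_0^{2\pi}\bigl(1+r_\beta^2-2r_\beta|\cos\varphi|\bigr)\cos6\varphi\,d\varphi
=-\tfrac8{35}\,r_\beta\,e^{-\beta/2}\ne0 .
\]
Choose $b=-\Gamma_2/\Gamma_3$. Then $G''=O(\varepsilon^3)$, so~\eqref{eq:second} is negative for every $\theta$ when $\varepsilon>0$ is small.

\emph{Step 4: conclusion.} Fix an equilibrium, freeze $s$, and vary the line $z$. The centroids $P(z)=(p_+,p_-)$ satisfy $\HH(P(z),s)\le E(z,s)$. At the equilibrium the two sides are equal and stationary, and $\nabla_P\HH=0$. Since $E_{zz}$ has a negative direction, so does $\HH_{pp}$. Instability follows from Proposition~\ref{prop:stable}(ii). The equilibria form a compact set, so a single threshold for $\gamma$ serves for all of them.

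At a local Nash equilibrium the agents are distinct, since separating coincident agents lowers the cost. By~\eqref{eq:grad} and the convexity of $\Omega$, such a point is an equilibrium of~\eqref{eq:loop}, and it has $\HH_{pp}\succeq0$. Hence none exists.
\end{proof}

\begin{remark}
In the one-on-one game of~\cite{zps}, a large spread $\sigma$ gives a Nash equilibrium and a large gain ratio gives a stable one. Proposition~\ref{prop:example} shows that neither conclusion extends to two agents in all convex workspaces of a given size. The gain condition in~\cite[Proposition~1]{zps} depends on the state, and it cannot be read as a constant threshold above which a stable equilibrium exists.
\end{remark}

\subsection{Several Adversaries and Other Performance Functions}

Proposition~\ref{prop:stable}(i) fails with two adversaries. Place one agent and both adversaries at the center of an interval, so that $\HH_{pp}>0$. Opposite displacements of the adversaries leave $c^p$ unchanged. By the derivatives computed in~\cite[Section~4]{zps}, they form an eigenvector of the Jacobian with eigenvalue $k^s(\mu_4/\mu_2-1)$. For small $\sigma$ this is positive, whatever the value of $k^p$.

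Proposition~\ref{prop:main} fails in the plane if squared distance is replaced by its $k$th-power counterpart $|q-p_i|^k$ with $k>2$, already for $M=1$ and $\alpha=0$. The example is known from dual quermassintegrals~\cite{lwz,tao}. The rectangles $R_\xi=[-1-\xi,1+\xi]\times[-1+\xi,1-\xi]$ satisfy $R_0=(R_\xi+R_{-\xi})/2$, and each is best served from its center. A change of variables, symmetry in the two coordinates and convexity of $x^{k/2}$ give
\[
\int_{R_{\pm\xi}}|q|^k\,dq\ge(1-\xi^2)(1+\xi^2)^{k/2}\int_{R_0}|q|^k\,dq>\int_{R_0}|q|^k\,dq
\]
for small $\xi\ne0$.

\section{Conclusion}

This paper showed that the optimal quadratic coverage cost of any number of agents obeys the same Brunn--Minkowski type inequalities as an integral in two more dimensions. For one Gaussian adversary in a convex workspace, this gives a unique maximin position and global convergence against optimally responding agents. A local form of the argument gives stability at large gain ratios for every equilibrium with a positive definite agent Hessian, although such an equilibrium need not exist. We leave open whether Proposition~\ref{prop:main} has an analogue for powers $0<k<2$ of the distance, and what the long-run motion is in the workspaces of Proposition~\ref{prop:example}.

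\appendix
\section*{Appendix}

\section{Derivatives of Integrals over Cells}\label{app:smooth}

We recall why the Leibniz rule applies in any convex body; compare~\cite{kmt}. Let $P^0$ consist of distinct interior points of $\Omega$. For $(P,w)$ near $(P^0,0)$, the cell $\Omega\cap C_i(w)$ contains a fixed ball around $p_i^0$. Its radial function about $p_i^0$, in direction $u$, is the least of the distances along $u$ to $\partial\Omega$ and to the $M-1$ bounding hyperplanes. It is Lipschitz in $(P,w)$, uniformly in $u$.

The hyperplanes are distinct and meet the interior of $\Omega$. They therefore meet each other and $\partial\Omega$ in sets of zero $(d-1)$-dimensional measure. Thus, for each $(P,w)$ and almost every $u$, the least distance is attained only once, and the radial function is smooth in the parameters near $(P,w)$. Polar coordinates and dominated convergence show that the integral of a smooth function over the cell is $C^1$ in $(P,w)$ and in any parameters of the integrand. The derivative is given by the Leibniz rule. In particular, increasing $w_j$ moves the common face into the $i$th cell with speed $1/(2|p_i-p_j|)$.

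For a smooth family $F$, the first derivatives of $\int_\Omega D_PF$ are
\[
-2\int_{\VV_i}(q-p_i)F\,dq\qquad\text{and}\qquad\sum_i\int_{\VV_i}|q-p_i|^2\,\partial_\xi F\,dq ,
\]
with respect to $p_i$ and a parameter $\xi$. Both are of the above form, so $\int_\Omega D_PF$ is $C^2$.

\section{First-Order Perturbation of the Disc}\label{app:disc}

We compute $s_1$ for $\beta=0$. Use coordinates along $u=u_\theta$ and $u^\perp=du_\theta/d\theta$. In these coordinates the boundary point $q=(\cos\varphi,\sin\varphi)$ moves outward by $\varepsilon\rho(\varphi)$, where $\rho(\varphi)=\cos3(\varphi+\theta)$ changes sign under $q\mapsto-q$. Integrating over $|\varphi|\le\pi/2$ gives
\[
\int\rho=-\tfrac23\cos3\theta,\qquad \int q\rho=0,\qquad
\int q\rho\cos\varphi=\tfrac4{15}\cos3\theta\,u-\tfrac25\sin3\theta\,u^\perp .
\]

To first order, write $p_\pm=\pm r_0u+\varepsilon\delta_\pm$ and $\tau=\varepsilon\tau_1$. Each half-disc has area $\pi/2$, and the motions of its arc and its diameter give
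\[
\tfrac\pi2\,\delta_\pm=\bigl(\tfrac23r_0\cos3\theta+2r_0\tau_1\bigr)u .
\]
The derivative $E_\tau$ is the integral of $|q-p_-|^2-|q-p_+|^2$ over the chord. To first order, $E_\tau=0$ thus reads $\tau_1=u\cdot(\delta_++\delta_-)/2$. Hence
\[
\delta_\pm=\tau_1u,\qquad \tau_1=\frac{2r_0\cos3\theta}{3(\pi/2-2r_0)} .
\]

Let $E_0>0$ be the unperturbed cost. Since $s=c$, and $c=0$ for the disc, $E_0s_1$ is the first variation of $\int q\,|q-p_\pm|^2dq$, summed over the two pieces. The motion of the chord contributes nothing, because the two integrands agree on it. The motion of the boundary contributes
\[
2\int_{-\pi/2}^{\pi/2}q\,(1+r_0^2-2r_0\cos\varphi)\rho\,d\varphi
=-\tfrac{16}{15}r_0\cos3\theta\,u+\tfrac85r_0\sin3\theta\,u^\perp .
\]
The motion of the centroids contributes $-2\tau_1(\pi/4-\pi r_0^2)u=-\tau_1(\pi/2-8r_0/3)u$. Therefore
\[
E_0s_1=-X\cos3\theta\,u+Y\sin3\theta\,u^\perp,
\]
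where
\[
X=r_0\Bigl(\frac{16}{15}+\frac23\cdot\frac{\pi/2-8r_0/3}{\pi/2-2r_0}\Bigr),\qquad Y=\frac85r_0 .
\]
Differentiating in $\theta$ gives
\[
E_0s_1'=(3X-Y)\sin3\theta\,u+(3Y-X)\cos3\theta\,u^\perp .
\]
Since $0<\pi/2-8r_0/3<\pi/2-2r_0$, we have $\frac{16}{15}r_0<X<\frac{26}{15}r_0$. Both $3X-Y$ and $3Y-X$ are thus positive, and $s_1'$ vanishes nowhere.

\end{document}
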